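Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Density and entropy estimation with a fixed occupation time

**Abstract**

We study the $k_T$-occupation time density estimator when $k_T=k$ does not grow with $T$, for a stationary process in $\mathbb R^d$ with a marginal density. If the strong mixing coefficient satisfies $\int_1^\infty\alpha(u)\,du/u<\infty$, the estimator is consistent in measure if and only if the process has no ties. No local time or joint density is needed. Among slowly varying rates, this mixing condition cannot be weakened, even for continuous real paths. For bounded processes with bounded density, under a small ball condition and with $\alpha(u)=o((\ln u)^{-2})$, we also find what replaces the digamma correction of the Kozachenko–Leonenko entropy estimator, for all but countably many admissible $k$. The correction vanishes exactly when there are no ties.

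**Résumé**

**Estimation de la densité et de l'entropie à temps d'occupation fixé.** Pour un processus stationnaire de $\mathbb R^d$ ayant une densité marginale et vérifiant $\int_1^\infty\alpha(u)\,du/u<\infty$, l'estimateur du temps d'occupation à $k$ fixé converge en mesure vers la densité si et seulement s'il n'y a pas d'ex æquo. Cette condition de mélange est optimale parmi les vitesses à variation lente. Sous des hypothèses supplémentaires, nous déterminons la limite de l'estimateur de l'entropie associé.

## Version française abrégée

En temps discret, un nombre fixe de voisins ne suffit pas pour estimer une densité. En temps continu, la réponse dépend du temps total $\Theta$ que la trajectoire passe au point $X_0$. Sous la condition de mélange ci-dessus, l'estimateur à $k$ fixé converge en mesure vers la densité si et seulement si $\Theta=0$ p.s. (Théorème 2.1). Des processus de renouvellement fournissent un contre-exemple pour toute vitesse à variation lente qui viole cette condition (Théorème 2.2). Le Théorème 2.3 traite de l'entropie sous l'hypothèse $\mathrm H_3$.

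## 1. Introduction

The nearest neighbor density estimator of Loftsgaarden and Quesenberry [13] is inconsistent when the number $k$ of neighbors stays fixed. Kozachenko and Leonenko [10] observed that the sample average of its logarithm still estimates the entropy after a correction, which involves the digamma function (see Berrett, Samworth and Yuan [2]).

Labrador [11,12] carried the density estimator over to continuous time, replacing the number of neighbors by an occupation time $k_T$. He obtained almost sure rates for real mixing processes with a local time, keeping the condition $k_T\to\infty$. However, a fixed amount of time can be made of very many short visits. This Note therefore asks: *is a fixed occupation time enough, and what becomes of the digamma correction?*

When a local time exists, the density can be estimated without any smoothing (Bosq and Davydov [3]). This excludes differentiable paths and nondegenerate diffusions as soon as $d\geqslant2$. For sequences with no assumption on joint laws, Rio [14, Ch. 1] obtains the i.i.d. order for the integrated variance of density estimators when $\sum\alpha(n)<\infty$. Young and Dunson [15] treat the entropy estimator under $\psi$-mixing, and Gao, Hou and Lin [6] study nearest neighbor radii under strong mixing with a growing $k$. The result closest to our key estimate is due to Abadi and Saussol [1]: for symbolic sequences with algebraically decreasing $\alpha$, visits to typical cylinders do not cluster.

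We show that a logarithmic rate of strong mixing is enough, and we identify it: $\int_1^\infty\alpha(u)\,du/u<\infty$. Such a condition is classical for the much stronger $\rho$-mixing property (Ibragimov [9]). The convergence obtained is in measure or in mean, without rates.

### 1.1. Notations and assumptions

For a process $(X_t)_{t\in\mathbb R}$ in $\mathbb R^d$, put $\nu_I(A)=\int_I\mathbf 1_A(X_t)\,dt$ and $\nu_T=\nu_{[0,T]}$. The closed ball $B(x,r)$ has volume $\omega_dr^d$. We write $\alpha(u)$ for the strong mixing coefficient between $(X_t)_{t\leqslant0}$ and $(X_t)_{t\geqslant u}$. We write $\beta(u)$ for the total variation distance between their joint law and the product of their laws. Constants $C$ may change from line to line. The hypotheses are the following.

$\mathrm H_1$: the process is strictly stationary and right-continuous, and the law $\mu$ of $X_0$ has a density $f$.

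$\mathrm H_{2.1}$: $\int_1^\infty\alpha(u)\,du/u<\infty$,

or

$\mathrm H_{2.2}$: $\beta(u)\to0$.

$\mathrm H_3$ (used only for the entropy):

- (i) the process and $f$ are bounded;
- (ii) there are $c>0$ and a Borel set $\Gamma\subset\mathbb R$ of measure $|\Gamma|<k$ such that $\mathbb P(|X_s-X_0|\leqslant r)\leqslant Cr^c$ for all $s\notin\Gamma$ and $r>0$;
- (iii) $\alpha(u)=o((\ln u)^{-2})$ or $\beta(u)=o((\ln u)^{-1})$.

The *tie time* is
$$\Theta=\int_{\mathbb R}\mathbf 1\{X_s=X_0\}\,ds .$$
There are *no ties* if $\Theta=0$ a.s. This holds whenever $(X_0,X_s)$ has a density for $s\ne0$, as is assumed in [11].

### 1.2. Definition of the estimators and of their limits

For $0<k_T<T$, let $\delta_T(x)=\min\{r\geqslant0:\nu_T(B(x,r))\geqslant k_T\}$ and
$$f_T(x)=\frac{k_T}{T\omega_d\,\delta_T(x)^d},\qquad H_T=-\frac1T\int_0^T\ln f_T(X_t)\,dt .$$
For $d=1$, $f_T$ is the estimator of [11]. We call it *consistent* if $f_T\to f$ in $\mathbb P\otimes\mu$-measure. The target of $H_T$ is $H=-\int f\ln f$.

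When $\Theta<\infty$ a.s., let $\sigma_x$ be the subordinator with Laplace exponent
$$\Phi_x(s)=\mathbb E\Big[\frac{1-e^{-s\Theta}}{\Theta}\,\Big|\,X_0=x\Big],$$
the ratio being $s$ when $\Theta=0$. Its drift is $\mathbb P(\Theta=0\mid X_0=x)$ and its Lévy measure is $\theta^{-1}\mathbb P(\Theta\in d\theta\mid X_0=x)$ on $(0,\infty)$. In particular $\mathbb E\sigma_x(w)=w$. Put $\tau_x(y)=\inf\{w:\sigma_x(w)\geqslant y\}$. Given $X_0$, we take $\sigma_{X_0}$ independent of $\Theta$.

Let $\mathbf e$ be an independent exponential variable. We call $k$ *regular* if it is an atom of neither $\sigma_{X_0}(\mathbf e)$ nor $\Theta+\sigma_{X_0}(\mathbf e)$. This excludes at most countably many values, and none when there are no ties.

## 2. Results

**Theorem 2.1.** *Assume $\mathrm H_1$ and either $\mathrm H_{2.1}$ or $\mathrm H_{2.2}$. Then $\Theta<\infty$ a.s., and the following hold.*

*(i) For any fixed $k_T=k>0$, $f_T$ is consistent if and only if there are no ties.*

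*(ii) If $k_T=k$ is regular, then for every bounded continuous $\varphi$,*
$$\int\Big|\mathbb E\varphi(f_T(x))-\mathbb E\varphi\Big(\frac{kf(x)}{\tau_x(k)}\Big)\Big|\,\mu(dx)\to0 .$$

*(iii) Let $k_T/T\to0$. Then $f_T$ is consistent if $k_T\to\infty$. Without ties, $\liminf k_T>0$ suffices.*

**Theorem 2.2.** *Let $a:[1,\infty)\to(0,1]$ be non-increasing with $\int_1^\infty a(u)\,du/u=\infty$. There are a stationary real process and a sequence $T_n\uparrow\infty$ with the following properties.*

*(i) The paths are continuous, $X_0$ is uniform on $[0,1]$, and there are no ties.*

*(ii) $\alpha(u)=O(a(u)+u^{-1/16})$.*

*(iii) $f_{T_n}(x)\to0$ in probability for every $x\in[0,1]$, whenever $\inf_nk_{T_n}>0$ and $k_{T_n}=o(n)$.*

**Remark 1.** If $a$ is slowly varying, (ii) reads $\alpha=O(a)$. Thus the rate $(\ln u)^{-1}(\ln\ln u)^{-\gamma}$ guarantees consistency for all processes without ties if and only if $\gamma>1$. The example defeats every fixed $k$, and also some sequences $k_T\to\infty$.

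**Theorem 2.3.** *Assume $\mathrm H_1$ and $\mathrm H_3$, with $k_T=k$ regular. Then $H_T\to H+\Psi(k)$ in $L^1(\mathbb P)$, where*
$$\Psi(k)=\mathbb E\ln\frac{\tau_{X_0}(k-\Theta)}{k}$$
*is finite. Moreover, $\Psi(k)=0$ if there are no ties, and $\Psi(k)<0$ otherwise.*

**Remark 2.** If $\Theta\equiv1$, then $\sigma_x$ is a Poisson process. For $j<k<j+1$ with $j\geqslant1$, the formula gives $\Psi(k)=\psi(j)-\ln k$, where $\psi$ is the digamma function. This is the classical bias for $j$ neighbors.

**Corollary 2.4.** *Let $(Y_i)$ be a stationary sequence in $\mathbb R^d$ with a marginal density and $\sum_n\alpha_Y(n)/n<\infty$. The moving window estimator with balls of volume $b_n$ is consistent in mean $L^1$ whenever $b_n\to0$ and $nb_n\to\infty$. The $k_n$-nearest neighbor estimator is consistent in measure whenever $k_n\to\infty$ and $k_n/n\to0$.*

## 3. Proofs

### 3.1. Near returns

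We use the following inequality of Dehling and Philipp [5]. Let $\xi,\eta$ take values in a separable Hilbert space, with norms at most $A$ and $B$. If they depend on $(X_t)_{t\leqslant s}$ and $(X_t)_{t\geqslant s+u}$ respectively, then
$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\leqslant CAB\,\alpha(u),\tag{1}$$
with $C$ absolute. This is also a consequence of the scalar case and Grothendieck's inequality. The main idea is to apply (1) to square roots of occupation measures, whose norms are bounded deterministically.

**Lemma 3.1.** *Assume $\mathrm H_1$. Let $\mathcal Q$ be a countable family of disjoint Borel sets of $\mu$-measure at most $h$. Let $Q(x)$ be the member containing $x$, or $\emptyset$ if there is none, and put $N(L)=1+\nu_{[-L,L]}(Q(X_0))$. For $4\leqslant u\leqslant S$,*
$$\mathbb E\Big[1-\frac{N(u)}{N(S)}\Big]\leqslant C\big(\varepsilon(u,S)+\sqrt{Sh}\big),\qquad \varepsilon(u,S)=\min\Big\{\int_{u/4}^S\frac{\alpha(s)}s\,ds,\ \beta(u/2)\Big\},\tag{2}$$
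*with $C$ absolute.*

**Proof.** Let $L$ range over the numbers $2^ju<S$, $j\geqslant0$, so that $\sum_L\sqrt{Lh}\leqslant C\sqrt{Sh}$. Put $D_L(t)=\nu_{[t+L,t+2L]}(Q(X_t))$. Let $D_L^-$ be the same quantity for the reversed process; it obeys the same estimates.

*The bound with $\alpha$.* Let $I=[0,L/2]$ and $I'=[L,5L/2]$. Define vectors of $\ell^2(\mathcal Q)$ by
$$\xi_Q=\frac{\nu_I(Q)}{\sqrt{1+\nu_I(Q)}},\qquad\eta_Q=\sqrt{\nu_{I'}(Q)} .$$
For $t\in I$ we have $I\subset[t-L,t+L]$ and $[t+L,t+2L]\subset I'$. Averaging over $t\in I$ and using stationarity gives
$$\frac L2\,\mathbb E\sqrt{D_L(0)/N(L)}\leqslant\mathbb E\langle\xi,\eta\rangle .$$
Now $\|\xi\|^2\leqslant L/2$ and $\|\eta\|^2\leqslant3L/2$. Also $\mathbb E\xi_Q\leqslant L\mu(Q)/2$ and $\mathbb E\eta_Q\leqslant\sqrt{3Lh/2}$. Hence, by (1),
$$\mathbb E\sqrt{D_L(0)/N(L)}\leqslant C\big(\alpha(L/2)+\sqrt{Lh}\big).$$
Since $N(2L)=N(L)+D_L(0)+D^-_L(0)$ and $\ln(1+y)\leqslant\sqrt y$, a bound of the same form holds for $\mathbb E\ln(N(2L)/N(L))$. Sum over $L$ and use $1-1/y\leqslant\ln y$.

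*The bound with $\beta$.* Put
$$V_L(t)=\sum_Q\nu_{[t-L/2,t]}(Q)\,\nu_{[t+L/2,t+2L]}(Q).$$
Call $t$ good if $V_L(t)\leqslant L\sqrt{Lh}$ for every $L$. If the paths before $t$ and after $t+u/2$ were independent, $V_L(t)$ would have mean at most $L^2h$. So $t$ fails to be good with probability at most $\beta(u/2)+C\sqrt{Sh}$.

If $t^*\in[0,L/2]$ is good, then $\int_0^{t^*}D_L(t)\,dt\leqslant V_L(t^*)\leqslant L\sqrt{Lh}$. Taking the supremum over such $t^*$,
$$\int_0^{L/2}D_L(t)\mathbf 1\{t\text{ good}\}\,dt\leqslant L\sqrt{Lh}.$$
By stationarity, $\mathbb E[D_L(0);\,0\text{ good}]\leqslant2\sqrt{Lh}$. Therefore $\mathbb E[1\wedge\sum_LD_L(0)]\leqslant\beta(u/2)+C\sqrt{Sh}$. Conclude with $1-N(u)/N(S)\leqslant1\wedge(N(S)-N(u))$. □

Below, the *grids at scale $r$* are the $2^d$ partitions into half-open cubes of side $4r$, shifted by the vectors of $\{0,2r\}^d$. Every ball of radius $r$ lies in a cube of one of them.

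**Proposition 3.2.** *Under the assumptions of Theorem 2.1, $\Theta<\infty$ a.s. Moreover, if $S\to\infty$ and $Sr^d\to0$, then*
$$\int_{-S}^S\mathbf 1\{0<|X_s-X_0|\leqslant r\}\,ds\to0\quad\text{in probability.}$$

**Proof.** Choose $h$ with $r^d/h\to0$ and $Sh\to0$. In one grid at scale $r$, let $\mathcal Q$ consist of the cubes of measure at most $h$. The other cubes have total volume at most $(4r)^d/h\to0$. So $\mathcal Q$ covers $X_0$ with probability tending to one.

Let $\Theta_L$ be the tie time within $[-L,L]$. For fixed $L$, $N(L)\to1+\Theta_L$ in probability. Thus (2) gives, for $L\geqslant u$,
$$\mathbb E\Big[1-\frac{1+\Theta_u}{1+\Theta_L}\Big]\leqslant C\varepsilon(u,\infty).$$
Letting $L\to\infty$ yields $\mathbb P(\Theta=\infty)\leqslant C\varepsilon(u,\infty)$, which tends to $0$ as $u\to\infty$.

Next, (2) gives $\limsup\mathbb E[1-N(u)/N(S)]\leqslant C\varepsilon(u,\infty)$. Since $\Theta_u\uparrow\Theta<\infty$, it follows that $N(S)\to1+\Theta$ in probability. Hence $N(S)-1-\Theta_S\to0$ in probability. Sum over the $2^d$ grids. □

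### 3.2. The local limit

Let $B_{x,v}$ be the closed ball with center $x$ and volume $v/T$, and put $Z_x(v)=\nu_T(B_{x,v})$.

**Lemma 3.3.** *Under the assumptions of Theorem 2.1, every sequence $T\to\infty$ has a subsequence along which the following holds for almost every $(x,x')$. The finite-dimensional laws of $(Z_x,Z_{x'})$ converge to those of independent processes $\sigma_x(\cdot\,f(x))$ and $\sigma_{x'}(\cdot\,f(x'))$.*

**Proof.** Let $g=\sum_is_i\mathbf 1_{[0,v_i]}$ be a finite sum with nonnegative rational $s_i,v_i$. Put $g_x(y)=g(T\omega_d|y-x|^d)$, so that $\nu_T(g_x)=\sum_is_iZ_x(v_i)$. Let $g'$ be another such function and $G=g_x+g'_{x'}$.

We use blocks as in extreme value theory [8]. Choose integers $m\to\infty$ with $m\alpha(\sqrt T)\to0$ and $m/\sqrt T\to0$, and put $S=T/m$. Cut $[0,T]$ into $m$ equal blocks and delete the last $\sqrt T$ units of each. If $x,x'$ are Lebesgue points of $f$, this changes $\nu_T(G)$ by $O(m/\sqrt T)$ in mean. The scalar mixing inequality then gives
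$$\mathbb Ee^{-\nu_T(G)}=\big(\mathbb Ee^{-\nu_S(G)}\big)^m+o(1)=\exp\big(-m\,\mathbb E[1-e^{-\nu_S(G)}]\big)+o(1).\tag{3}$$

The quantity $m\,\mathbb E[1-e^{-\nu_S(G)}]$ differs from the sum of the corresponding quantities for $g_x$ and $g'_{x'}$ by at most $m\,\mathbb E[\nu_S(g_x)\nu_S(g'_{x'})]$. The integral of this error over $(x,x')$ is $\|g\|_1\|g'\|_1/m\to0$.

It remains to treat one point. The function $\phi(y)=(1-e^{-y})/y$ is bounded and Lipschitz on $[0,\infty)$, and
$$m\,\mathbb E[1-e^{-\nu_S(g_x)}]=m\int_0^S\mathbb E\big[g_x(X_t)\,\phi(\nu_S(g_x))\big]\,dt .\tag{4}$$
Let $r$ be the radius of the support of $g_x$, so that $Sr^d=O(1/m)$. Let $\Theta^{(t)}$ be the total time spent at the point $X_t$. When $g_x(X_t)>0$, we have $|\nu_S(g_x)-g_x(X_t)\Theta^{(t)}|\leqslant\|g\|_\infty e_t$, where
$$e_t=\int_{t-S}^{t+S}\mathbf 1\{0<|X_s-X_t|\leqslant2r\}\,ds+\int_{\mathbb R\setminus[0,S]}\mathbf 1\{X_s=X_t\}\,ds .$$
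Replace $\nu_S(g_x)$ by $g_x(X_t)\Theta^{(t)}$ on the right of (4). Since $\int g_x(y)\,dx=\|g\|_1/T$, the error has norm in $L^1(dx)$ at most $CS^{-1}\int_0^S\mathbb E[1\wedge e_t]\,dt$. This tends to $0$ by Proposition 3.2.

After the replacement, (4) becomes $T\int\Phi_y(g_x(y))f(y)\,dy$. By Lebesgue's differentiation theorem, this converges for almost every $x$ to
$$f(x)\int_0^\infty\Phi_x(g(v))\,dv=-\ln\mathbb E\exp\Big(-\sum_is_i\sigma_x(v_if(x))\Big).$$
A diagonal extraction makes all the errors vanish almost everywhere, for all $g,g'$. With (3), this proves the lemma for rational volumes. Real volumes follow because $\mathbb E|Z_x(v)-Z_x(v')|\to|v-v'|f(x)$ at Lebesgue points. □

### 3.3. Proof of Theorem 2.1 and Corollary 2.4

It suffices to prove each limit along the subsequences given by Lemma 3.3.

*(ii)* We have $k/f_T(x)\leqslant v$ if and only if $Z_x(v)\geqslant k$. Likewise, $\tau_x(k)/f(x)\leqslant v$ if and only if $\sigma_x(vf(x))\geqslant k$. For $\mu$-almost every $x$, regularity gives $\mathbb P(\sigma_x(vf(x))=k)=0$ for almost every $v$. So $k/f_T(x)$ converges in law to $\tau_x(k)/f(x)$, which lies in $(0,\infty)$. Dominated convergence concludes.

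*(iii)* Let $\hat f_{T,b}(x)$ be the occupation time of the ball with center $x$ and volume $b$, divided by $Tb$. It is a probability density. Put $\Delta(T,b)=\mathbb E\int|\hat f_{T,b}-f|$. By Lemma 3.3,
$$\Delta(T,v/T)=2\int\mathbb E\Big(f(x)-\frac{Z_x(v)}v\Big)^+dx\ \longrightarrow\ \Delta_v:=2\int\mathbb E\Big(f(x)-\frac{\sigma_x(vf(x))}v\Big)^+dx .$$
By the law of large numbers, $\Delta_v\to0$ as $v\to\infty$. Without ties, $\Delta_v=0$ for every $v$. Cutting $[0,T]$ into pieces of length $v/b$ and a remainder gives
$$\Delta(T,b)\leqslant\Delta(v/b,b)+\frac{2v}{Tb}.$$
Let $b\to0$. Taking $v$ large shows that $\Delta(T,b)\to0$ if $Tb\to\infty$. Without ties, taking $v$ small shows that $\liminf Tb>0$ is enough.

Finally, for $y>0$ and $b=k_T/(yT)$,
$$f_T(x)\geqslant y\iff\hat f_{T,b}(x)\geqslant y.\tag{5}$$
Thus $\{f_T\geqslant y\}$ converges to $\{f\geqslant y\}$ in $\mathbb P\otimes\mu$-measure whenever $\mu\{f=y\}=0$. This proves consistency.

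*(i)* Sufficiency is contained in (iii). Conversely, suppose that $f_T$ is consistent. Along a subsequence, for $\mu$-almost every $x$, $\mathbb P(Z_x(v)\geqslant k)\to1$ for all $v>k/f(x)$. Lemma 3.3 and right-continuity give $\sigma_x(k)\geqslant k$ a.s. Since its mean is $k$, $\sigma_x(k)$ is constant. Its Lévy measure therefore vanishes, so $\Theta=0$ a.s. □

For the corollary, put $X_t=Y_{\Pi(t)}$, where $\Pi$ is an independent two-sided Poisson counting process of rate one with $\Pi(0)=0$. Conditioning on $\Pi$ gives $\alpha(u)\leqslant\mathbb E\alpha_Y(\Pi(u))$. Since $\int_0^\infty\mathbb P(\Pi(u)=j)\,du/u=1/j$ for $j\geqslant1$, $\mathrm H_{2.1}$ holds. Hence $\Delta(n,b_n)\to0$.

If $\mathbf e_i$ are the holding times, $\nu_n$ differs from $\sum_{i=1}^n\mathbf e_i\delta_{Y_i}$ by $o(n)$ in mean total variation. By Jensen's inequality given $Y$, replacing each $\mathbf e_i$ by its mean $1$ cannot increase the mean $L^1$ error. This proves the first assertion. The second follows from the discrete form of (5). □

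### 3.4. Proof of Theorem 2.2

We use the maximal correlation $\rho\geqslant\alpha$ and the Csáki–Fischer theorem [4, Theorem 5.1]: if the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$. As in the Gaussian theory of Helson and Sarason [7], $\rho$ will be controlled by a Hankel kernel.

*Step 1: a renewal process with large clusters and small $\rho$.* Put $q(v)=a(3v^4)/4$ for $v\geqslant1$, so that $\int_1^\infty q(v)\,dv/v=\infty$. Given $\epsilon\in(0,1)$, choose $S$ with $\int_1^Sq(v)\,dv/v=\ln(1/\epsilon)$. For $p>0$, put
$$\lambda(v)=\frac{q(v)}v\mathbf 1_{[1,S]}(v),\qquad G_0(v)=e^{-\int_0^v\lambda},\qquad G(v)=e^{-pv}G_0(v).$$
Let $\mathcal R\subset\mathbb R$ be the stationary renewal set whose gaps have survival function $G$. The mean gap $m$ satisfies $\epsilon\leqslant pm\leqslant\min(1,\epsilon+pS)$. An interval of length $\ell$ meets $\mathcal R$ with probability $P_\ell=m^{-1}\int_0^\ell G$. For small $p$,
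$$P_1\geqslant\frac p{4\epsilon},\qquad P_\ell\leqslant\frac{pS}\epsilon+p\ell .\tag{6}$$
We claim that, for small $p$, the maximal correlation between $\mathcal R\cap(-\infty,0]$ and $\mathcal R\cap[u,\infty)$ satisfies
$$\rho_{\mathcal R}(u)\leqslant\pi q(u^{1/4})+3u^{-1/16}\qquad(u\geqslant1).\tag{7}$$

Let $1\leqslant w\leqslant1/p$. Let $\xi,\eta$ be centered, of variance one, and measurable with respect to $\mathcal R\cap(-\infty,0]$ and $\mathcal R\cap[w,\infty)$ respectively. For $0<t<w$, let $A_t$ and $R_t$ be the age and the residual life at $t$. By the renewal property,
$$\mathbb E[\xi\eta]=\mathbb E\big[\mathbb E(\xi\mid A_t)\,\mathbb E(\eta\mid R_t)\big].$$
The pair $(A_t,R_t)$ has density $(p+\lambda(x+y))G(x+y)/m$, with marginals $G/m$. We treat the two terms separately.

Relative to the product of the marginals, the term with $p$ has density
$$\kappa(x,y)=\frac{pm\,G_0(x+y)}{G_0(x)G_0(y)}\leqslant\frac1\epsilon .$$
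This equals $pm/\epsilon=1+O(p)$ on $\{x,y\geqslant S\}$, whose complement has product measure $O(p)$. Since the variables are centered, this term contributes at most $\|\kappa-1\|_2=O(\sqrt p)$. For small $p$, this is at most $p^{1/4}\leqslant w^{-1/4}$.

For the term with $\lambda$, use $G(x+y)\leqslant\sqrt{G(x)G(y)}$ and Hilbert's inequality, which says that the kernel $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$. Splitting at $x=\sqrt w$, this term contributes at most
$$\pi q(\sqrt w)+\|\xi\mathbf 1\{A_t<\sqrt w\}\|_2 .$$
Given the past at time $0$, the mean number of renewals in $(0,w]$ is at most $1/G(w)\leqslant ew^{1/4}$. Therefore
$$\frac1w\int_0^w\mathbb E[\xi^2;A_t<\sqrt w]\,dt\leqslant\frac{1+ew^{1/4}}{\sqrt w}\leqslant4w^{-1/4}.$$
A suitable choice of $t$ gives $\rho_{\mathcal R}(w)\leqslant\pi q(\sqrt w)+3w^{-1/8}$. Taking $w=\sqrt u$ proves (7) for $u\leqslant p^{-2}$, by monotonicity.

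Now let $u>p^{-2}$, and let $\eta$ depend on $\mathcal R\cap[u,\infty)$. After time $0$, generate the constant part $p$ of the hazard rate by a Poisson process independent of the past. Let $E$ be the event that this process has a point in $(0,u)$. The renewal process starts afresh at the first such point, so $\eta\mathbf 1_E$ is independent of $\xi$. Thus
$$|\mathbb E[\xi\eta]|\leqslant\|\xi\mathbf 1_{E^c}\|_2=e^{-pu/2}\leqslant e^{-\sqrt u/2},$$
which completes the proof of (7).

*Step 2: the process.* Start from $[0,1]$ and $r_0=1$. At level $n$, cut each interval of level $n-1$ into $2M_n$ children of length $r_n=r_{n-1}/(2M_n)$, grouped into $M_n$ pairs. Give each pair its own copy of $\mathcal R$, all copies being independent, with parameters
$$\epsilon_n=\frac{r_{n-1}}{2n^3},\qquad p_n=\frac{4n\epsilon_n}{M_n}.$$
Here $\epsilon_n$ determines $S_n$. We then take $M_n$ so large that (6) and (7) hold and $p_nS_n/\epsilon_n+2p_n\leqslant1/n$. Put $T_n=n/r_n$.

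An interval $J$ of level $n$, with renewal set $\mathcal R_J$, receives at time $t$ the weight
$$\frac1{nT_n}+\big(1-\operatorname{dist}(t,\mathcal R_J)\big)^+ .$$
Define masses $\pi_t(J)$ by giving mass one to $[0,1]$ and sharing the mass of each interval among its children in proportion to their weights. By independence and symmetry, $\mathbb E\pi_t(J)=r_n$. Because of the pairing, $0<\pi_t(J)\leqslant2^{-n}$.

These masses therefore define a probability measure whose distribution function $K_t$ is a homeomorphism of $[0,1]$. Its piecewise linear approximations converge uniformly, so $K_t(x)$ is jointly continuous in $(t,x)$. The same is then true of $K_t^{-1}$.

Let $W$ be an independent two-sided Brownian motion, and let $U_t$ be the standard normal distribution function evaluated at $W_t-W_{t-1}$. Put
$$X_t=K_t^{-1}(U_t).$$
This process is stationary and continuous. Given the renewal sets, $X_t$ has law $\pi_t$, so its marginal law is uniform. For $s\neq0$, $U_s$ has a density given $U_0$ and the renewal sets. Hence $\mathbb P(X_s=X_0)=\mathbb P(U_s=K_s(X_0))=0$. This proves (i).

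The value $X_t$ depends only on $U_t$ and on the renewal sets within $[t-1,t+1]$. The Csáki–Fischer theorem and (7) give $\alpha(u+2)\leqslant a(3u)+3u^{-1/16}$ for $u\geqslant1$. This proves (ii).

*Step 3: most intervals are almost never occupied.* Let $J$ have level $n$, and let $E_J$ be the event that $\mathcal R_J$ misses $[-1,T_n+1]$. By (6),
$$\mathbb P(E_J^c)\leqslant1/n+p_nT_n=5/n .$$
Fix $t\in[0,T_n]$. On $E_J$, the interval $J$ has the smallest possible weight, so its share of its parent's mass is at most $1/(2M_n)$. If some child of that parent has a renewal within $1/2$ of $t$, the share is at most $1/(nT_n)$. By (6), there is no such renewal with probability at most $e^{-n}$. The parent's mass is independent of level $n$, so
$$\mathbb E[\nu_{T_n}(J);E_J]\leqslant T_n\Big(\frac1{nT_n}+r_ne^{-n}\Big)=\frac1n+ne^{-n}.$$
Thus $\nu_{T_n}(J)\to0$ in probability, uniformly in $J$.

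The interval $[x-r_n,x+r_n]$ meets at most four intervals of level $n$. So, with probability tending to one, $\delta_{T_n}(x)>r_n$ and $f_{T_n}(x)\leqslant k_{T_n}/(2n)$. This proves (iii). □

### 3.5. Proof of Theorem 2.3

Condition $\mathrm H_3$(iii) implies $\mathrm H_{2.1}$ or $\mathrm H_{2.2}$, and $\mathrm H_3$(ii) implies $\Theta\leqslant|\Gamma|<k$ a.s. Put
$$F_T(v)=\frac1T\int_0^T\mathbf 1\{Z_{X_t}(v)\geqslant k\}\,dt,\qquad F(v)=\mathbb P\big(\Theta+\sigma_{X_0}(vf(X_0))\geqslant k\big).$$
These are the distribution functions of $k/f_T(X_t)$, for $t$ uniform on $[0,T]$, and of $\tau_{X_0}(k-\Theta)/f(X_0)$. In particular,
$$H_T+\ln k=\int_0^\infty\big(\mathbf 1\{v\geqslant1\}-F_T(v)\big)\frac{dv}v .\tag{8}$$

*Convergence for fixed $v$.* For $s>0$ and $0<z\leqslant w$, let
$$\Lambda_T(w)=\frac1z\int Z_x(z)\,e^{-sZ_x(w)}\,dx .$$
The integrand is bounded and vanishes outside a fixed bounded set. Lemma 3.3 shows that the variance of $\Lambda_T(w)$ tends to zero and that its mean tends to
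$$\Lambda(w)=\int f(x)\Phi_x'(s)e^{-wf(x)\Phi_x(s)}\,dx=\mathbb E\exp\big(-s\Theta-s\sigma_{X_0}(wf(X_0))\big).$$
Here we used $\Phi'_x(s)=\mathbb E[e^{-s\Theta}\mid X_0=x]$.

For small $z$, put $v_\pm=(v^{1/d}\pm z^{1/d})^d$. If $X_t\in B_{x,z}$, then $B_{x,v_-}\subset B_{X_t,v}\subset B_{x,v_+}$. By Fubini's theorem,
$$\Lambda_T(v_+)\leqslant\frac1T\int_0^Te^{-sZ_{X_t}(v)}\,dt\leqslant\Lambda_T(v_-).$$
Letting $T\to\infty$ and then $z\to0$, the middle term tends to $\Lambda(v)$ in probability, for every $s$. By the continuity theorem for Laplace transforms and the regularity of $k$, $F_T(v)\to F(v)$ in probability for almost every $v$.

*Large $v$.* Let $r$ be the radius of a ball of volume $v/T$. If $r$ exceeds the diameter of the support, then $F_T(v)=1$. Otherwise, partition the support into at most $CT/v$ sets of diameter at most $r$. If $Z_{X_t}(v)<k$, the set containing $X_t$ has occupation time less than $k$. Hence
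$$1-F_T(v)\leqslant C/v.\tag{9}$$

*Small $v$.* Let $v\leqslant1$, $u=r^{-c/2}$ and $|\Gamma|<k'<k$. Apply Lemma 3.1 to each grid at scale $r$, with $h=Cv/T$. By $\mathrm H_3$(ii) and Markov's inequality,
$$\mathbb P(N(u)>1+k')\leqslant Cur^c=Cr^{c/2}.$$
If $N(u)\leqslant1+k'$ and $N(T)\geqslant1+k$, then $u<T$ and $1-N(u)/N(T)\geqslant(k-k')/(1+k)$. Summing over the grids,
$$\mathbb EF_T(v)\leqslant C\big(r^{c/2}+\sqrt v+\varepsilon(u,T)\mathbf 1\{u<T\}\big).$$
Since $u\geqslant T^{c/(2d)}/C$, condition $\mathrm H_3$(iii) gives $\varepsilon(u,T)=o(1/\ln T)$ uniformly. The values $v\leqslant1$ with $u<T$ have $dv/v$-measure $O(\ln T)$. Thus, for $v_0\leqslant1$,
$$\limsup_{T\to\infty}\int_0^{v_0}\mathbb EF_T(v)\,\frac{dv}v\leqslant C\sqrt{v_0}.\tag{10}$$

By Fatou's lemma, $F$ satisfies the tail bounds (9) and (10) as well. Hence (8) converges in $L^1(\mathbb P)$ to the finite limit
$$\int\ln v\,dF(v)=H+\mathbb E\ln\tau_{X_0}(k-\Theta).$$

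*The sign of $\Psi$.* Without ties, $\tau_x(k)=k$ and $\Psi(k)=0$. In general, let $U$ be an independent uniform variable on $[0,1]$. Given $X_0=x$, the law of $U\Theta$ has Laplace transform $\Phi_x(s)/s$. The potential measure of $\sigma_x$ has Laplace transform $1/\Phi_x(s)$ and gives mass $\mathbb E\tau_x(y)$ to $[0,y)$. Their convolution is therefore Lebesgue measure on $[0,\infty)$, and
$$\mathbb E\tau_{X_0}(k-\Theta)\leqslant\mathbb E\tau_{X_0}(k-U\Theta)=k .$$
By Jensen's inequality, $\Psi(k)\leqslant0$, with equality only if $\tau_{X_0}(k-\Theta)=k$ a.s. If there are ties, $\sigma_x$ has a nonzero Lévy measure for $x$ in a set of positive $\mu$-measure. Then $\mathbb P(\sigma_{X_0}(k/2)\geqslant k)>0$, which excludes equality. □

## References

[1] M. Abadi, B. Saussol, Almost sure convergence of the clustering factor in α-mixing processes, Stoch. Dyn. 16 (2016).

[2] T.B. Berrett, R.J. Samworth, M. Yuan, Efficient multivariate entropy estimation via k-nearest neighbour distances, Ann. Statist. 47 (2019) 288–318.

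[3] D. Bosq, Yu. Davydov, Local time and density estimation in continuous time, Math. Methods Statist. 8 (1999) 22–45.

[4] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[5] H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.

[6] Y. Gao, Y. Hou, Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343, 2026.

[7] H. Helson, D. Sarason, Past and future, Math. Scand. 21 (1967) 5–16.

[8] T. Hsing, J. Hüsler, M.R. Leadbetter, On the exceedance point process for a stationary sequence, Probab. Theory Related Fields 78 (1988) 97–112.

[9] I.A. Ibragimov, A note on the central limit theorem for dependent random variables, Theory Probab. Appl. 20 (1975) 135–141.

[10] L.F. Kozachenko, N.N. Leonenko, Sample estimate of the entropy of a random vector, Probl. Inf. Transm. 23 (1987) 95–101.

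[11] B. Labrador, Almost sure convergence of the $k_T$-occupation time density estimator, C. R. Acad. Sci. Paris, Ser. I 343 (2006) 665–669.

[12] B. Labrador, Rates of strong uniform convergence of the $k_T$-occupation time density estimator, Stat. Inference Stoch. Process. 12 (2009) 269–283.

[13] D.O. Loftsgaarden, C.P. Quesenberry, A nonparametric estimate of a multivariate density function, Ann. Math. Statist. 36 (1965) 1049–1051.

[14] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, Berlin, 2017.

[15] A.L. Young, D.B. Dunson, Consistent entropy estimation for stationary time series, arXiv preprint, 2019.
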